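\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{notation}{Notation}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}

\title{How much is lost by fitting a FOU$(p)$ process\\ with the same lambda}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Kalemkerian proposed an explicit estimator for the FOU$(p)$ process with a single $\lambda$, on the grounds that little is lost by leaving out the processes with different $\lambda$'s. We determine how far this is true when the $\lambda$'s lie in a fixed interval $[a,b]\subset(0,\infty)$ and $p\ge2$, $H$ and $\sigma$ are known. Let $v$ be the variance of the squared $\lambda$'s. For a path observed on $[0,T]$, $T\ge1$, the total variation distance to the single-$\lambda$ processes of order $p$ is, up to constants,
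\[
\min\{1,\ v\,p\sqrt T\,\min(1,T/p)^{7/6}\}.
\]
For $n$ observations at arbitrary times, even chosen adaptively, it is $O(v\sqrt n/p)$. Thus, as $p\to\infty$, nothing is lost if $T\ll p^{1/10}$ or $n\ll p^2$, and each threshold is sharp for its type of observation. Away from an explicit sequence of thresholds, we also find the limit of the minimax risk for the average of a continuous function of the $\lambda$'s. It is a staircase of best polynomial approximation errors. On the first step, a function of the explicit estimator is asymptotically minimax.
\end{abstract}

AMS: 62M10, 62C20, 60G15

\section{Introduction}

The fractional iterated Ornstein--Uhlenbeck processes, or FOU$(p)$, were defined by Kalemkerian and Le\'on \cite{KL}, following the construction in \cite{ACC}. They arise from applying $p$ Ornstein--Uhlenbeck operators, with rates $\lambda_1,\dots,\lambda_p$, to a fractional Brownian motion with Hurst index $H$ and scale $\sigma$. In \cite{KL,K20} the rates are estimated by numerical minimization of a Whittle contrast. In \cite{K22} all the rates are taken equal. The variance then has a closed form, and inverting it gives an explicit estimator $\hat\lambda$, which extends the one in \cite{BI}. The restriction to equal rates is supported by an empirical observation \cite[Remark 8]{K22}: on the data sets examined, different rates did not perform noticeably better.

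This leaves two questions. How much data is needed before different rates can be noticed at all? When can another estimator learn more about them than $\hat\lambda$ does? We answer both, assuming that the rates lie in a fixed interval $[a,b]\subset(0,\infty)$ and that $p\ge 2$, $H$ and $\sigma$ are known. We consider a whole path on $[0,T]$ with $T\ge1$, and also $n$ observations at freely chosen times.

First, we bound the distance to the single-$\lambda$ model of the same order from both sides, with constants independent of $p$. As $p\to\infty$, rates whose spread stays bounded away from zero become visible at $T\asymp p^{1/10}$ or, with the best choice of times, at $n\asymp p^2$. Second, if the empirical law of the rates tends to a law with more than $q$ support points, then $q$ distinct values reproduce the path up to $T\asymp p^{(8q-7)/(8q+2)}$ and no further. Third, the moments of the squared rates become estimable one at a time, the $k$th at $T\asymp p^{(4k-7)/(4k+2)}$ or $n\asymp p^{2k-2}$. Between these thresholds we compute the exact limit of the minimax risk for any average $p^{-1}\sum_j\varphi(\lambda_j)$ with $\varphi$ continuous. Below the threshold of the second moment, a function of $\hat\lambda$ attains this limit.

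The existing efficiency theory concerns regular parametric models. It covers the fractional Ornstein--Uhlenbeck process (see \cite{CT} and its references), fixed families of spectral densities \cite{CGLL,TYZ}, and arrays that obey power-law bounds with fixed exponents \cite{CM}. Here equal rates form a singular point of the parametrization, and both the number of parameters and the order of the zero of the spectral density grow with $p$. We know of no earlier bound on the loss caused by a single $\lambda$.

Several of our tools are borrowed. The duality between moment matching and polynomial approximation is used for minimax bounds in \cite{LNS,CL}. Moments that require increasing sample sizes also appear in the estimation of covariance spectra \cite{KV}. Estimation over a finite net goes back to Le Cam \cite{LC}. Lemma \ref{hardy} is a restricted range inequality in the spirit of \cite{MS}, which we derive from a theorem of Kovrijkine \cite{Ko}. Lemma \ref{design} uses sampling by local averages, as in \cite{G}.

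Section \ref{prelim} describes the model and the observations. Section \ref{results} states the results, and Section \ref{comparison} compares $\hat\lambda$ with the best estimator in an example. Section \ref{conclusions} contains the conclusions and Section \ref{proofs} the proofs.

\section{Preliminaries}\label{prelim}

Fix $H\in(0,1)$, $\sigma>0$ and $0<a<b$. Throughout, $p\ge2$.

\begin{definition}
For $\lambda=(\lambda_1,\dots,\lambda_p)$ with positive entries, the FOU$(p)$ process with rates $\lambda$ is the continuous centered stationary Gaussian process with $\E(X_0X_t)=\int_\R e^{itx}f_\lambda(x)\,dx$, where
\begin{equation}\label{spec}
f_\lambda(x)=\frac{\sigma^2\Gamma(2H+1)\sin(\pi H)}{2\pi}\,
|x|^{-1-2H}\prod_{j=1}^p\frac{x^2}{x^2+\lambda_j^2}.
\end{equation}
\end{definition}

This is the spectral density found in \cite{KL}, with each rate repeated according to its multiplicity.

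\begin{notation}
We write $\ell^{(p)}=(\ell,\dots,\ell)$ and
\[
\bar\lambda=\Big(\frac1p\sum_j\lambda_j^2\Big)^{1/2},\qquad
v(\lambda)=\frac1p\sum_j(\lambda_j^2-\bar\lambda^2)^2.
\]
Unless otherwise stated, positive constants $c,C,\dots$ depend only on $a,b,H$ and on fixed integers such as $k$ and $K$. The relation $A\asymp B$ means $cB\le A\le CB$, and $A\ll B$ means $A/B\to0$.
\end{notation}

\begin{definition}
In \emph{Scheme I} we observe $\{X_t:0\le t\le T\}$, where $T\ge1$. In \emph{Scheme II} we observe $X_{t_1},\dots,X_{t_n}$ at distinct real times, where each $t_j$ is a measurable function of the previous observations. Such a rule is called a design. In either scheme $P_\lambda$ is the law of the data, and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$.
\end{definition}

When all the rates equal $\ell$, Proposition 1 of \cite{K22} states that
\[
\V(X_t)=\frac{\sigma^2c_{p,H}}{\ell^{2H}},\qquad
c_{p,H}=\frac{H\Gamma(2H)\prod_{i=1}^{p-1}(i-H)}{(p-1)!}.
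\]
This holds for every $H\in(0,1)$, by \eqref{spec} and the Beta integral
$\int_\R|x|^{2p-1-2H}(x^2+\ell^2)^{-p}dx=\ell^{-2H}B(p-H,H)$.

\begin{definition}
Given an equispaced sample of $[0,T]$, let $\hat\mu_2=n^{-1}\sum_{i=1}^nX_{iT/n}^2$. The plug-in estimator $\hat\lambda$ is the point of $[a,b]$ nearest to $(\sigma^2c_{p,H}/\hat\mu_2)^{1/(2H)}$.
\end{definition}

\begin{remark}
This is the estimator of \cite{K22}, truncated and computed with the true $H$ and $\sigma$. Our impossibility results remain valid when $H$ and $\sigma$ are unknown. Our positive results use their values.
\end{remark}

\section{Parameter estimation}\label{results}

The thresholds for Scheme I are expressed through the increasing sequence
\[
\gamma_k=\frac{4k-7}{4k+2},\qquad
(\gamma_1,\gamma_2,\dots)=\Big(-\frac12,\ \frac1{10},\ \frac5{14},\ \frac12,\ \frac{13}{22},\dots\Big),
\]
whose limit is $1$.

\subsection{How many values of $\lambda$ are needed}

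\begin{theorem}\label{one}
Put $s=p\sqrt T\min(1,T/p)^{7/6}$ in Scheme I and $s=\sqrt n/p$ in Scheme II. In Scheme I, for all $p\ge2$, $T\ge1$ and $\lambda\in[a,b]^p$,
\[
c\min\{1,v(\lambda)s\}\le\inf_{\ell>0}\TV(P_\lambda,P_{\ell^{(p)}})
\le\TV(P_\lambda,P_{\bar\lambda^{(p)}})\le C\,v(\lambda)s.
\]
In Scheme II the last inequality holds for every design. There are constants $\kappa$ and $n_0$ such that the first inequality holds for the equispaced design with step $\kappa/\sqrt p$, whenever $n\ge n_0$.
\end{theorem}

\begin{remark}
For fixed $p$, the rates must have a spread of order $T^{-1/4}$ to be noticed. This exponent is familiar from mixture models \cite{Ch}. The dependence on $p$ is less expected. The quantity $T\int(\log f_\lambda-\log f_{\bar\lambda^{(p)}})^2$, which a Whittle approximation suggests for the squared distance, has order $v^2p^2T$ and grows with $p$. But $s=T^{5/3}p^{-1/6}$ for $T\le p$, so on a fixed interval the distance tends to zero as $p$ grows.
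\end{remark}

The next theorem treats models with $q$ distinct rates.

\begin{theorem}\label{several}
Fix $q\ge1$. In Scheme I, let $p\to\infty$ and suppose that the empirical law of the entries of $\lambda\in[a,b]^p$ converges to a law with more than $q$ points in its support. Let $D_q$ be the infimum of $\TV(P_\lambda,P_{\lambda'})$ over the $\lambda'\in[a,b]^p$ with at most $q$ distinct entries. Then $D_q\to0$ if $T\ll p^{\gamma_{2q}}$, and $D_q\to1$ if $T\gg p^{\gamma_{2q}}$.
\end{theorem}

\subsection{The minimax risk when the $\lambda$'s differ}

For a continuous function $\varphi$ on $[a,b]$, define
\[
\Phi(\lambda)=\frac1p\sum_j\varphi(\lambda_j),\qquad
\mathcal R_p=\inf_{\hat\Phi}\sup_{\lambda\in[a,b]^p}\E_\lambda|\hat\Phi-\Phi(\lambda)|.
\]
In Scheme II the infimum also runs over all designs. Let
\[
E_K(\varphi)=\min_{\deg Q\le K}\ \max_{a\le l\le b}|\varphi(l)-Q(l^2)|,
\]
and let $Q_K$ be the polynomial that attains the minimum.

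\begin{theorem}\label{stairs}
Fix $K\ge1$ and let $p\to\infty$. Suppose that
\[
p^{\gamma_K}\ll T\ll p^{\gamma_{K+1}}\ \text{ in Scheme I},\qquad\text{or}\qquad
p^{2K-2}\ll n\ll p^{2K}\ \text{ in Scheme II}.
\]
Then $\mathcal R_p\to E_K(\varphi)$.
\end{theorem}

\begin{corollary}\label{cons}
Suppose that the continuous function $\varphi(l)$ is not a polynomial in $l^2$, and let $p\to\infty$. In Scheme I, $\mathcal R_p\to0$ if and only if $\liminf\log T/\log p\ge1$. In Scheme II, $\mathcal R_p\to0$ if and only if $\log n/\log p\to\infty$.
\end{corollary}

For example, the arithmetic mean of the rates has no uniformly consistent estimator based on a number of observations that is polynomial in $p$, however the times are chosen.

\subsection{The plug-in estimator}

When the rates differ and $p$ is large, $\hat\lambda$ estimates their quadratic mean.

\begin{theorem}\label{plug}
\begin{enumerate}
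\item For all $p\ge2$, $n\ge1$, $T>0$ and $\lambda\in[a,b]^p$,
\[
\E_\lambda|\hat\lambda-\bar\lambda|\le C\big(n^{-1/2}+T^{-1/2}p^{-1/4}+v(\lambda)/p\big).
\]
\item Let $p$, $n$ and $T\sqrt p$ tend to infinity. For every continuous $\psi$,
\[
\liminf\ \sup_{\lambda\in[a,b]^p}\E_\lambda|\psi(\hat\lambda)-\Phi(\lambda)|\ge E_1(\varphi).
\]
For $\psi(l)=Q_1(l^2)$ the supremum converges to $E_1(\varphi)$.
\item In the model $\{\ell^{(p)}:\ell\in[a,b]\}$, every design with $n$ observations and every estimator $\hat\ell$ satisfy $\sup_\ell\E|\hat\ell-\ell|\ge cn^{-1/2}$, for all $p\ge2$.
\end{enumerate}
\end{theorem}

By Theorem \ref{stairs}, under the conditions of part 2 the estimator $Q_1(\hat\lambda^2)$ is asymptotically minimax in two situations. If $1\le T\ll p^{1/10}$, this holds even against estimators that see the whole path. If $n\ll p^2$, it holds even against adaptive designs. With equal rates, parts 1 and 3 show that $\hat\lambda$ is optimal up to a constant among all designs as soon as $T/n\ge p^{-1/2}$.

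\section{A comparison}\label{comparison}

For $\varphi(l)=l^{-2}$, Chebyshev's formula for the best approximation of $1/y$ (see \cite{A}) gives
\[
E_K(\varphi)=\frac12\Big(\frac1a-\frac1b\Big)^2\Big(\frac{b-a}{b+a}\Big)^{K-1}.
\]
Table \ref{tab} shows the limits given by Theorems \ref{stairs} and \ref{plug} for rates in $[1,2]$. On the first step nothing improves on the plug-in estimator. Each further step divides the minimax risk by three, while the risk of the plug-in estimator stays the same.

\begin{table}[ht]
\caption{Limits of the maximal risk as $p\to\infty$, for $\varphi(l)=l^{-2}$ and $[a,b]=[1,2]$.}\label{tab}
\centering
\begin{tabular}{|c|c|c||c|c|}
\hline
$K$ & Scheme I & Scheme II & best estimator & $Q_1(\hat\lambda^2)$\\
\hline
1 & $1\le T\ll p^{1/10}$ & $1\ll n\ll p^2$ & $1/8$ & $1/8$\\
2 & $p^{1/10}\ll T\ll p^{5/14}$ & $p^2\ll n\ll p^4$ & $1/24$ & $1/8$\\
3 & $p^{5/14}\ll T\ll p^{1/2}$ & $p^4\ll n\ll p^6$ & $1/72$ & $1/8$\\
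4 & $p^{1/2}\ll T\ll p^{13/22}$ & $p^6\ll n\ll p^8$ & $1/216$ & $1/8$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{conclusions}

For rates in a fixed compact interval, with $p$, $H$ and $\sigma$ known, the use of a single $\lambda$ in \cite{K22} has a precise range of validity. As $p\to\infty$ it loses nothing while $T\ll p^{1/10}$ or $n\ll p^2$, and there the plug-in estimator attains the limiting minimax risk for averages of the rates. Beyond that range more can be learned, but only one moment at a time. We have not found the limits at the thresholds themselves. The constants in Theorem \ref{one} are not explicit, so for small $p$ it gives orders of magnitude only.

\section{Proofs}\label{proofs}

Multiplying $X$ by a constant, we may drop the first factor in \eqref{spec}. For $\lambda\in[a,b]^p$, the density $f_\lambda$ then belongs to the class $\mathcal W$ of functions
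\[
f(x)=|x|^{-1-2H}\exp\Big(-p\int\log(1+l^2/x^2)\,\mu(dl)\Big),
\]
where $\mu$ is a probability on $[a,b]$. This class is closed under geometric interpolation. Put $z(x)=b^2/(b^2+x^2)$ and $\alpha=H+1/2$. Every $f\in\mathcal W$ satisfies
\begin{gather}
|x|^{-2\alpha}e^{-b^2p/x^2}\le f(x)\le|x|^{-2\alpha},\qquad
\frac{xf'(x)}{f(x)}\ge\frac{2pa^2}{a^2+x^2}-3,\label{w1}\\
f(x)\le(x^2+a^2)^{-\alpha}\Big(\frac{x^2}{x^2+a^2}\Big)^{p-\alpha}
\le Cp^{-\alpha}(pz)^\alpha e^{-cpz}.\label{w2}
\end{gather}
The last step uses $p-\alpha\ge p/4$.

For a finite real measure $\nu$ with transform $F(x)=\int e^{itx}\nu(dt)$, the statistic $\int X\,d\nu$ has variance $\|F\|_f^2=\int|F|^2f$ under the spectral density $f$. We work in the real Hilbert space of the $F\in L^2(f)$ with $F(-x)=\overline{F(x)}$. For $F\ne0$ we write
\[
\langle g\rangle_{F,f}=\|F\|_f^{-2}\int g|F|^2f.
\]
Also $\sinc x=(\sin x)/x$. To treat the two schemes together, define
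\[
\text{Scheme I: }\ \omega=\max\{1,(p/T)^{1/3}\},\ N=T\omega;\qquad
\text{Scheme II: }\ \omega=\sqrt p,\ N=n.
\]
Informally, the data see about $N$ frequencies of order $\omega$, and the zero of $f$ hides the lower ones. Set
\[
s_k=p\sqrt N\,\omega^{-2k}.
\]
Then $s_k$ is nonincreasing in $k$, and $s_2$ is the number $s$ of Theorem \ref{one}. Moreover,
\begin{equation}\label{sk}
s_k=(T/p^{\gamma_k})^{(2k+1)/3}\ \text{ in Scheme I with }T\le p,\qquad
s_k=\sqrt n/p^{k-1}\ \text{ in Scheme II}.
\end{equation}

We need five lemmas. The first three bound the distance between two laws from above, and the last two bound it from below.

\begin{lemma}\label{hardy}
In Scheme I, let $F\neq0$ be the transform of a finite real measure on $[0,T]$, and suppose that $F$ vanishes at $0$ to order at least $m\ge0$. For $k\ge1$ and $f\in\mathcal W$,
\[
\langle z^k\rangle_{F,f}\le C(\omega+m/T)^{-2k}.
\]
\end{lemma}

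\begin{lemma}\label{design}
Let $t_1,\dots,t_n$ be distinct real numbers and $1\le j\le n$. The real span of $e^{it_1x},\dots,e^{it_nx}$ has a subspace of codimension less than $j$ on which, for $k\ge1$ and $f\in\mathcal W$,
\[
\langle z^k\rangle_{F,f}\le Cp^{-k}(n/j)^{1/2}.
\]
\end{lemma}

\begin{lemma}\label{upper}
Let $\lambda,\lambda'\in[a,b]^p$ satisfy $|\log(f_{\lambda'}/f_\lambda)|\le p\sum_{k=1}^K\beta_kz^k$, with $\beta_k\ge0$. In Scheme I, and for every design in Scheme II,
\[
\TV(P_\lambda,P_{\lambda'})\le C\sum_{k=1}^K\beta_ks_k.
\]
\end{lemma}

\begin{lemma}\label{spaces}
Fix $K\ge1$, let $u\ge\omega$, and let $Q$ range over real polynomials. In Scheme I suppose that $m=Tu/6$ is an integer, and put
\[
\mathcal V_u=\{e^{iTx/2}(ix)^mQ(ix)\sinc^{3m}(x/u):\deg Q<m\}.
\]
In Scheme II put $\mathcal V_u=\{(1-e^{ix/u})^{K+3}Q(e^{2ix/u})\}$. Then $\langle z^k\rangle_{F,f}\asymp u^{-2k}$ for all nonzero $F\in\mathcal V_u$, all $f\in\mathcal W$ and $1\le k\le K+1$.
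\end{lemma}

\begin{lemma}\label{lower}
Let $\lambda,\lambda'\in[a,b]^p$ and $\log(f_{\lambda'}/f_\lambda)=p(g_1+\dots+g_K+r)$, where each $g_k$ has constant sign, $|g_k|\asymp\beta_kz^k$ and $|r|\le\beta_{K+1}z^{K+1}$. Put $d=\max_{k\le K}\beta_ks_k$. There are constants $C_0,\kappa,n_0$ such that the following holds in Scheme I, and in Scheme II for the equispaced design with step $\kappa/\sqrt p$ and $n\ge n_0$.

If $d>C_0\beta_{K+1}s_{K+1}$, there is a space of linear statistics of the data, of dimension at least $cN$, on which $\log(\V_{\lambda'}/\V_\lambda)$ has constant sign and modulus at least $cd/\sqrt N$. The existence of such a space implies
\[
\TV(P_\lambda,P_{\lambda'})\ge c\min(1,d),\qquad
\int\sqrt{dP_\lambda\,dP_{\lambda'}}\le e^{-c\min(d,d^2)}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{hardy}]
We use the following case of \cite[Theorem 1]{Ko}. If $G\in L^2(\R)$ has its spectrum in an interval of length $S$, and a set $E$ occupies at least half of every interval of length $L$, then $\|G\|_{L^2(\R)}\le e^{C(LS+1)}\|G\|_{L^2(E)}$, with $C$ absolute.

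Put $u=\omega+m/T$. Since $z\le1$, we may assume that $u$ exceeds a large constant, and in particular that $u>2$. The function $G=F/x^m$ is again the transform of a finite, possibly complex, measure on $[0,T]$, obtained by integrating $m$ times. Put $w=x^{2m}f$, so that $|F|^2f=|G|^2w$.

Apply the quoted theorem to $G(x)\sinc^2(x/u)$, with $E=\{|x|\ge u\}$, $L=4u$ and $S=T+4/u$. By \eqref{w1}, $w(x)\ge w(u)(u/x)^4$ on $E$. Since $Tu\ge1$, we obtain
\begin{equation}\label{ls}
\int_{|x|\le u}|G|^2\le e^{C_1Tu}\int_E|G|^2(u/x)^4\le e^{C_1Tu}\,\frac{\|F\|_f^2}{w(u)}.
\end{equation}

Either $m\ge Tu/2$, or $\omega>u/2>1$ and hence $p=T\omega^3>Tu^3/8$. In both cases \eqref{w1} gives, for $0<x\le u$,
\[
\frac{xw'(x)}{w(x)}\ge2m+\frac{2pa^2}{a^2+u^2}-3\ge2c_1Tu-3\ge c_1Tu+2k,
\]
because $u$ is large and $T\ge1$. Take $\varepsilon=e^{-C_1/c_1}$. Then $(u/x)^{2k}w(x)\le e^{-C_1Tu}w(u)$ for $|x|\le\varepsilon u$. Splitting the integral at $|x|=\varepsilon u$ and using \eqref{ls},
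\[
\int(u/x)^{2k}|F|^2f\le(1+\varepsilon^{-2k})\|F\|_f^2.
\]
The lemma follows from $z\le b^2/x^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{design}]
Put $\omega=\sqrt p$ and $\rho=n/j$. Partition $\R$ into intervals $I$ of length $\delta=1/(2\omega)$. Call $I$ crowded if it contains more than $\rho$ of the times. Fewer than $j$ intervals are crowded.

Let $F$ be the transform of a real measure $\nu$ carried by the times, and define
\[
h(t)=\frac1{2\pi}\int_{|x|\le\omega}F(x)e^{-itx}dx,\qquad
h_2(t)=-\frac1{2\pi}\int_{|x|>\omega}\frac{F(x)}{x^2}e^{-itx}dx.
\]
These are real functions in $L^2(\R)$, and $\nu=h+h_2''$ as distributions. Our subspace is given by the conditions $\int_Ih=0$ for all crowded $I$.

For crowded $I$ let $\psi_I$ be the uniform density on $I$. Any other $I$ contains an open interval of length $\delta/(2\rho)$ free of the times. Let $\psi_I$ be a smooth probability density supported there, with $\|\psi_I''\|_2^2\le C(\rho/\delta)^5$. Put $h_I=\int h\psi_I$. This is zero for crowded $I$. For the other intervals $\int\psi_I\,d\nu=0$, so $h_I=-\int_Ih_2\psi_I''$. Hence
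\[
\sum_Ih_I^2\le C(\rho/\delta)^5\|h_2\|_2^2.
\]
On $I$ we have $|h-h_I|\le\int_I|h'|$. Since $\|h'\|_2\le\omega\|h\|_2$, it follows that
\[
\Big\|h-\sum_Ih_I1_I\Big\|_2\le\delta\|h'\|_2\le\tfrac12\|h\|_2.
\]
Therefore $\|h\|_2^2\le4\delta\sum_Ih_I^2\le C\rho^5\omega^4\|h_2\|_2^2$. By Plancherel's theorem and \eqref{w1},
\[
\int_{|x|\le\omega}|F|^2\le C\rho^5\int_{|x|>\omega}|F|^2(\omega/x)^4\le C\rho^5p^\alpha\|F\|_f^2.
\]
By \eqref{w2}, $(pz)^{10k}f\le Cp^{-\alpha}$ everywhere. Also $pz\le b^2$ for $|x|>\omega$. Thus $\langle(pz)^{10k}\rangle_{F,f}\le C\rho^5$, and Jensen's inequality gives $\langle(pz)^k\rangle_{F,f}\le C\rho^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{upper}]
In Scheme I it suffices to treat finite sets of fixed times in $[0,T]$, because the distance between the laws of the paths is the supremum of the distances between their finite-dimensional marginals. So in both schemes we have finitely many times $t_j$.

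Fix $f\in\mathcal W$, and let $F_1,F_2,\dots$ be the Gram--Schmidt orthonormalization of the functions $e^{it_jx}$ in $L^2(f)$. For every value of the times,
\begin{equation}\label{trace}
\sum_j\langle z^k\rangle_{F_j,f}\le CN\omega^{-2k}.
\end{equation}
Indeed, the left side is the trace of the form $\int z^k|F|^2f$ on the span. By the min--max principle and Lemmas \ref{hardy} and \ref{design}, its $j$th largest eigenvalue is at most $C(\omega+(j-1)/T)^{-2k}$ in Scheme I and $Cp^{-k}(n/j)^{1/2}$ in Scheme II. Summing over $j$ gives \eqref{trace}.

Let $g=\log(f_{\lambda'}/f_\lambda)$ and $f_\theta=f_\lambda e^{\theta g}\in\mathcal W$, for $0\le\theta\le1$. By successive conditioning, the likelihood of the data is the Gaussian likelihood at the realized times. Fix $\theta$ and take $f=f_\theta$ above, with inner product $(\cdot,\cdot)$. The standardized innovations $\xi_j$, which correspond to the $F_j$, are independent $N(0,1)$ variables. Each $F_j$ is a function of $\xi_1,\dots,\xi_{j-1}$. With $S_j=\sum_{i\le j}\xi_iF_i$, the derivative of the log-likelihood in $\theta$ is
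\[
\sum_j\Big(\tfrac12A_j(\xi_j^2-1)+B_j\xi_j\Big),\qquad A_j=(gF_j,F_j),\quad B_j=(gS_{j-1},F_j).
\]
The terms are martingale differences, so the Fisher information is $I_\theta=\sum_j\E(A_j^2/2+B_j^2)$.

To bound the $B_j$, let $\Pi_j$ be the projection onto the orthogonal complement of $F_1,\dots,F_j$, and let $U_j=\Pi_j(gS_j)$, with $U_0=0$. Then $(U_{j-1},F_j)=B_j$ and
\[
U_j=U_{j-1}-B_jF_j+\xi_j\Pi_j(gF_j).
\]
On the right, everything except $\xi_j$ is determined by $\xi_1,\dots,\xi_{j-1}$. Hence
\[
\E\|U_j\|_f^2=\E\|U_{j-1}\|_f^2-\E B_j^2+\E\|\Pi_j(gF_j)\|_f^2.
\]
Summing gives $\sum_j\E B_j^2\le\sum_j\E\|\Pi_j(gF_j)\|_f^2$. Since $A_j^2+\|\Pi_j(gF_j)\|_f^2\le\|gF_j\|_f^2$, inequality \eqref{trace} with $2k$ in place of $k$ yields
\[
I_\theta\le\E\sum_j\langle g^2\rangle_{F_j,f}\le C\sum_{k=1}^K\beta_k^2s_k^2.
\]
Finally, $\TV(P_\lambda,P_{\lambda'})\le\frac12\int_0^1\sqrt{I_\theta}\,d\theta$ by the Cauchy--Schwarz inequality.
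\end{proof}

\begin{proof}[Proof of Lemma \ref{spaces}]
\emph{Scheme I.} The function $e^{iTx/2}\sinc^{3m}(x/u)$ is the transform of a spline of degree $3m-1$ supported on $[0,T]$. Each $F\in\mathcal V_u$ is the transform of a real combination of its derivatives of order less than $2m$. It therefore represents an observed statistic, and Lemma \ref{hardy} gives the upper bound.

For the lower bound let $P(x)=(ix)^mQ(ix)$, of degree at most $2m-1$. Expand $P$ in the Legendre polynomials of $[u/2,u]$. The standard Legendre polynomial of degree $j$ is bounded by $(2|y|)^j$ for $|y|\ge1$, so
\[
|P(x)|^2\le C^m(x/u)^{4m-2}\,\frac1u\int_{u/2}^u|P|^2,\qquad|x|\ge u.
\]
We have $p\le Tu^3=6mu^2$. Thus \eqref{w1} gives $f(x)\le C^mf(y)$ for $|x|\ge u$ and $y\in[u/2,u]$. Also $\sinc(y/u)\ge\sin1$ for such $y$. It follows that
\[
|F(x)|^2f(x)\le C^mu^{-1}(u/x)^{2m+2}\|F\|_f^2,\qquad|x|\ge u.
\]
For a large constant $D$, at least half of $\|F\|_f^2$ therefore comes from $|x|\le Du$. Hence $\langle z^k\rangle_{F,f}\ge z(Du)^k/2\ge cu^{-2k}$.

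\emph{Scheme II.} The function $|Q(e^{2ix/u})|^2$ has period $\pi u$. For $0\le k\le K+1$,
\[
\int z^k|F|^2f=\int_{\pi u/2}^{3\pi u/2}|Q(e^{2ix/u})|^2W_k(x)\,dx,
\]
where
\[
W_k(x)=\sum_{y\in x+\pi u\mathbb Z}|1-e^{iy/u}|^{2K+6}z(y)^kf(y).
\]
The term $y=x$ is at least $cu^{-2k-2\alpha}$, by \eqref{w1} and $u^2\ge p$. Every term is at most $C\min(1,|y|/u)^{2K+6}|y|^{-2k-2\alpha}$, and $1<2k+2\alpha<2K+6$. Thus $W_k\asymp u^{-2k-2\alpha}$. Dividing by the integral for $k=0$ gives the result.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lower}]
We first find a scale at which one $g_k$ dominates. Let $L$ be a large integer and $u_i=L^iu_0$ for $0\le i\le K^2$. Here $u_0=6\lceil T\omega\rceil/T$ in Scheme I and $u_0=\omega$ in Scheme II, so $\omega\le u_0\le12\omega$.

If $k<l\le K$ and $\beta_k\beta_l>0$, the ratio $\beta_ku_i^{-2k}/(\beta_lu_i^{-2l})$ is multiplied by at least $L^2$ when $i$ increases by one. It therefore lies in $(1/L,L)$ for at most one $i$. There are fewer pairs than scales. So for some $u=u_i$, the largest of the numbers $\beta_ku^{-2k}$, $k\le K$, is at least $L$ times each of the others.

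The constants in Lemma \ref{spaces} do not depend on $u$. We can thus fix $L$ so that, for all nonzero $F\in\mathcal V_u$ and all $f\in\mathcal W$, the number $p\langle g_1+\dots+g_K\rangle_{F,f}$ has the sign of the dominant $g_k$ and modulus at least
\[
cp\max_{k\le K}\beta_ku^{-2k}\ge c'd/\sqrt N.
\]
By the same lemma, $p|\langle r\rangle_{F,f}|\le C\beta_{K+1}s_{K+1}/\sqrt N$. This is at most $c'd/(2\sqrt N)$ if $C_0$ is large. With $g$ and $f_\theta$ as in the proof of Lemma \ref{upper},
\[
\log\frac{\|F\|^2_{f_{\lambda'}}}{\|F\|^2_{f_\lambda}}=\int_0^1\langle g\rangle_{F,f_\theta}\,d\theta.
\]
So on $\mathcal V_u$ this logarithm has constant sign and modulus at least $\eta=c'd/(2\sqrt N)$.

In Scheme I, $\dim\mathcal V_u=Tu/6\ge N$. In Scheme II take $\kappa=L^{-K^2}$ and, by stationarity, let the sample start at time $0$. Then $1/u$ is an integer multiple of the step, at most $L^{K^2}$ times it. The elements of $\mathcal V_u$ with $(K+3+2\deg Q)L^{K^2}<n$ are therefore observed. They form a space of dimension at least $cn$ when $n\ge n_0$.

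For the last assertion, diagonalize the two covariances on such a space. We get $D\ge cN$ centered Gaussian statistics, independent under both laws. Their variances are $1$ under $P_\lambda$ and $e^{\eta_i}$ under $P_{\lambda'}$, where the $\eta_i$ have the same sign and $|\eta_i|\ge\eta$. The Hellinger affinity is then at most
\[
\prod_i\cosh(\eta_i/2)^{-1/2}\le e^{-cD\min(\eta,\eta^2)}\le e^{-c\min(d,d^2)}.
\]
Let $Y$ be the logarithm of the mean of their squares. Under $P_{\lambda'}$ it is stochastically shifted by at least $\eta$ in one direction. Under $P_\lambda$ it has the law of $\log(\chi^2_D/D)$, whose density is at least $c\sqrt D$ on $[-D^{-1/2},D^{-1/2}]$ by Stirling's formula. The event $\{Y>0\}$ thus gives $\TV\ge c\min(1,\eta\sqrt D)\ge c\min(1,d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{one}]
We may assume $v(\lambda)>0$. For $\ell\in[a,b]$ write $\log(f_{\ell^{(p)}}/f_\lambda)=p(g_1+g_2)$, where
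\[
g_1=\log\frac{x^2+\bar\lambda^2}{x^2+\ell^2},\qquad
g_2=\frac1p\sum_j\log(x^2+\lambda_j^2)-\log(x^2+\bar\lambda^2).
\]
The function $g_1$ has constant sign, and $|g_1|\asymp|\ell^2-\bar\lambda^2|z$. In the Taylor expansion of $g_2$ around $\bar\lambda^2$ the linear terms cancel, so $-g_2\asymp v(\lambda)z^2$. Lemma \ref{upper} with $\ell=\bar\lambda$ gives the upper bound. Lemma \ref{lower}, with $K=2$, $r=0$ and $d\ge v(\lambda)s_2$, gives the lower bound for $\ell\in[a,b]$.

If $\ell>b$, then $f_{\ell^{(p)}}\le f_{b^{(p)}}\le f_\lambda$. So the space of statistics given by Lemma \ref{lower} for $b$ also works for $\ell$. The case $\ell<a$ is symmetric.
\end{proof}

In the next two proofs we describe $\lambda$ by the points $y_j=1-\lambda_j^2/b^2$ of the interval $J=[0,1-a^2/b^2]$. Put $M_k(\lambda)=p^{-1}\sum_jy_j^k$. Since $x^2+\lambda_j^2=(x^2+b^2)(1-y_jz)$ and $\max J<1$, we have, uniformly in $x\in\R$ and $\lambda,\lambda'\in[a,b]^p$,
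\begin{equation}\label{expand}
\frac1p\log\frac{f_{\lambda'}}{f_\lambda}=\sum_{k=1}^K\frac{M_k(\lambda')-M_k(\lambda)}{k}\,z^k+O(z^{K+1}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{several}]
Here the constants may depend on the limit law. Let $\mu_p$ be the empirical law of the $y_j$, and let $\mu$ be its limit.

Suppose that $T\ll p^{\gamma_{2q}}$. For large $p$, the Gauss quadrature of $\mu_p$ with $q$ nodes exists and matches its first $2q-1$ moments. Its nodes and weights converge to those of $\mu$. The limiting nodes are distinct interior points of $J$, and the limiting weights are positive.

Round the weights to multiples of $1/p$, keeping their sum equal to one. Then move the nodes by $O(1/p)$ so as to restore the first $q$ moments. The inverse function theorem allows this, because the Jacobian converges to a nonzero multiple of a Vandermonde determinant. We obtain $\lambda'\in[a,b]^p$ with $q$ distinct entries. The difference $M_k(\lambda')-M_k(\lambda)$ is zero for $k\le q$ and $O(1/p)$ for $q<k<2q$. By \eqref{expand} and Lemma \ref{upper},
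\[
D_q\le C(s_{q+1}/p+s_{2q}).
\]
By \eqref{sk}, $s_{2q}\to0$. The term $s_{q+1}/p$ increases with $T$. At $T=p^{\gamma_{2q}}$ it equals $\omega^{2q-2}/p$ with $\omega=p^{3/(8q+2)}$, which tends to zero. Thus $D_q\to0$.

Now suppose that $T\gg p^{\gamma_{2q}}$. By shortening the interval we may assume $T\ll p$, so that $\omega\to\infty$ and $s_{2q}\to\infty$. Let $\lambda'$ take its values among $y_1',\dots,y_q'\in J$. The polynomial $\prod_i(y-y_i')^2$ has bounded coefficients and vanishes at these points. Its integral against $\mu_p$ is at least $c$ for large $p$, by compactness of $J^q$ and the hypothesis on $\mu$. Hence
\[
\max_{k\le2q}|M_k(\lambda')-M_k(\lambda)|\ge c.
\]
Apply Lemma \ref{lower} to \eqref{expand} with $K=2q$. Its condition holds, since $d\ge cs_{2q}=c\omega^2s_{2q+1}$. The affinity therefore tends to zero uniformly in $\lambda'$, and $D_q\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stairs}]
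By \eqref{sk}, the hypothesis says that $s_K\to\infty$ and $s_{K+1}\to0$.

\emph{Lower bound.} We may assume $E_K(\varphi)>0$. Regard $\varphi$ as a function on $J$. The Hahn--Banach and Riesz theorems give a signed measure of total mass one in absolute value that annihilates the polynomials of degree at most $K$ and integrates $\varphi$ to $E_K(\varphi)$. Twice its positive and negative parts are probabilities $\mu$ and $\mu'$. They have the same first $K$ moments, and $\int\varphi\,d(\mu-\mu')=2E_K(\varphi)$.

Let $h=\lceil\sqrt p\rceil$ and $p'=p-Kh$. Fix distinct interior points $\zeta_1,\dots,\zeta_K$ of $J$. Form $\lambda$ from the quantiles of $\mu$ of orders $(i-\frac12)/p'$, $1\le i\le p'$, together with $h$ copies of each $\zeta_j$. Form $\lambda'$ in the same way from $\mu'$ and points $\zeta_j'$ to be chosen.

By monotonicity of the quantile function, the sum of the $k$th powers of the quantiles differs from $p'\int y^kd\mu$ by at most $1$, and likewise for $\mu'$. So the equations $M_k(\lambda')=M_k(\lambda)$, $k\le K$, prescribe values of size $O(1/h)$ for $\sum_j((\zeta_j')^k-\zeta_j^k)$. The Jacobian at $\zeta$ is a nonzero multiple of a Vandermonde determinant. For large $p$ the equations therefore have a solution in $J^K$. Thus
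\begin{equation}\label{pair}
M_k(\lambda)=M_k(\lambda')\quad(k\le K),\qquad\Phi(\lambda)-\Phi(\lambda')\to2E_K(\varphi).
\end{equation}
By \eqref{expand} and Lemma \ref{upper}, $\TV(P_\lambda,P_{\lambda'})\le Cs_{K+1}\to0$, uniformly over designs. Every estimator satisfies
\begin{equation}\label{two}
\E_\lambda|\hat\Phi-\Phi(\lambda)|+\E_{\lambda'}|\hat\Phi-\Phi(\lambda')|
\ge\big(1-\TV(P_\lambda,P_{\lambda'})\big)\,|\Phi(\lambda)-\Phi(\lambda')|.
\end{equation}
Hence $\liminf\mathcal R_p\ge E_K(\varphi)$.

\emph{Upper bound.} In Scheme II use the design of Lemma \ref{lower}; note that $n\to\infty$. Put $\Theta(\lambda)=(s_kM_k(\lambda))_{k\le K}$. Partition $\R^K$ into cubes of side $1/s_K$. For each cube that meets $\Theta([a,b]^p)$, choose one parameter that is mapped into it. Let $\tilde\lambda$ maximize the likelihood over the resulting finite set $\mathcal N$.

Given $\lambda$, let $\lambda^\circ\in\mathcal N$ correspond to the same cube. By \eqref{expand} and Lemma \ref{upper},
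\[
\TV(P_\lambda,P_{\lambda^\circ})\le C(s_K^{-1}+s_{K+1})\to0.
\]
Let $\lambda'\in\mathcal N$ satisfy $d=\|\Theta(\lambda')-\Theta(\lambda^\circ)\|_\infty\ge\sqrt{s_K}$. For large $p$, Lemma \ref{lower} gives
\[
P_{\lambda^\circ}(\tilde\lambda=\lambda')\le\int\sqrt{dP_{\lambda^\circ}dP_{\lambda'}}\le e^{-cd}.
\]
At most $(Cjs_K)^K$ elements of $\mathcal N$ have $j\le d<j+1$. Consequently
\[
P_{\lambda^\circ}\big(\|\Theta(\tilde\lambda)-\Theta(\lambda^\circ)\|_\infty\ge\sqrt{s_K}\big)
\le\sum_{j\ge\lfloor\sqrt{s_K}\rfloor}(Cjs_K)^Ke^{-cj}\to0.
\]
Recall that $s_k\ge s_K$ for $k\le K$. So, with $P_\lambda$-probability tending to one uniformly in $\lambda$,
\[
\max_{k\le K}|M_k(\tilde\lambda)-M_k(\lambda)|\le2/\sqrt{s_K}.
\]
The average $p^{-1}\sum_jQ_K(\lambda_j^2)$ is a fixed affine function of $M_1,\dots,M_K$, and it lies within $E_K(\varphi)$ of $\Phi(\lambda)$. The bounded estimator $p^{-1}\sum_jQ_K(\tilde\lambda_j^2)$ therefore has maximal risk at most $E_K(\varphi)+o(1)$.
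\end{proof}

\begin{proof}[Proof of Corollary \ref{cons}]
We have $E_K(\varphi)>0$ for every $K$, and $E_K(\varphi)\to0$ by the Weierstrass theorem. The risk $\mathcal R_p$ is nonincreasing in $T$ and in $n$. If the stated condition holds, then for every $K$ we eventually have more data than on the $K$th step of Theorem \ref{stairs}, so $\limsup\mathcal R_p\le E_K(\varphi)$. If it fails, then for some $K$ we have less data than on the $K$th step along a subsequence, so $\limsup\mathcal R_p\ge E_K(\varphi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{plug}]
1. Let $V=\int f_\lambda$ and $\bar V=\int f_{\bar\lambda^{(p)}}$. With $g_2$ as in the proof of Theorem \ref{one}, $\bar V/V=\langle e^{pg_2}\rangle_{1,f_\lambda}$. Lemma \ref{design} with $n=1$ gives $\langle z^2\rangle_{1,f_\lambda}\le Cp^{-2}$. By Jensen's inequality,
\[
1\le V/\bar V\le e^{Cv(\lambda)/p}.
\]
Let $\Sigma$ be the covariance matrix of the sample and $\Delta=T/n$. By \eqref{w1} and \eqref{w2}, $V\ge cp^{-H}$ and $f_\lambda(x)\le C(\sqrt p+|x|)^{-1-2H}$. Hence the operator norm of $\Sigma$ satisfies
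\[
\|\Sigma\|\le\frac{2\pi}\Delta\sup_x\sum_{j\in\mathbb Z}f_\lambda(x+2\pi j/\Delta)\le CV\Big(1+\frac1{\Delta\sqrt p}\Big).
\]
We have $\E\hat\mu_2=V$ and
\[
\V(\hat\mu_2)=\frac{2\operatorname{tr}\Sigma^2}{n^2}\le\frac{2V\|\Sigma\|}{n}\le CV^2\Big(\frac1n+\frac1{T\sqrt p}\Big).
\]
The estimator $\hat\lambda$ is $\bar\lambda(\hat\mu_2/\bar V)^{-1/(2H)}$ truncated to $[a,b]$. Thus $|\hat\lambda-\bar\lambda|\le C|\hat\mu_2/\bar V-1|$, and part 1 follows.

2. By part 1, $\E_\lambda|\psi(\hat\lambda)-\psi(\bar\lambda)|\to0$ uniformly in $\lambda$. The two parameters in \eqref{pair} with $K=1$ have the same $\bar\lambda$, which gives the lower bound. For the matching upper bound, note that $Q_1(\bar\lambda^2)=p^{-1}\sum_jQ_1(\lambda_j^2)$ lies within $E_1(\varphi)$ of $\Phi(\lambda)$.

3. For $\ell,\ell'\in[a,b]$, Lemma \ref{upper} with $K=1$ bounds the distance between the two laws by $C|\ell-\ell'|\sqrt n$, for every design. Take $|\ell-\ell'|=c/\sqrt n$ with $c$ small, and apply \eqref{two} with $\varphi(l)=l$.
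\end{proof}

\begin{thebibliography}{99}
\bibitem{A} N. I. Achieser. \emph{Theory of Approximation}. Ungar, New York, 1956.
\bibitem{ACC} A. Arratia, A. Caba\~na and E. M. Caba\~na. A construction of continuous-time ARMA models by iterations of Ornstein--Uhlenbeck processes. \emph{SORT} 40 (2016), 267--302.
\bibitem{BI} A. Brouste and S. M. Iacus. Parameter estimation for the discretely observed fractional Ornstein--Uhlenbeck process and the Yuima R package. \emph{Comput. Statist.} 28 (2013), 1529--1547.
\bibitem{CL} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39 (2011), 1012--1041.
\bibitem{Ch} J. Chen. Optimal rate of convergence for finite mixture models. \emph{Ann. Statist.} 23 (1995), 221--233.
\bibitem{CT} K. Chiba and T. Takabatake. Asymptotically efficient estimation of ergodic rough fractional Ornstein--Uhlenbeck process under continuous observations. arXiv:2204.03271.
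\bibitem{CM} C. H. Chong and F. Mies. Likelihood asymptotics of stationary Gaussian arrays. arXiv:2502.09229.
\bibitem{CGLL} S. Cohen, F. Gamboa, C. Lacaux and J.-M. Loubes. LAN property for some fractional type Brownian motion. \emph{ALEA} 10 (2013), 91--106.
\bibitem{G} K. Gr\"ochenig. Reconstruction algorithms in irregular sampling. \emph{Math. Comp.} 59 (1992), 181--194.
\bibitem{K20} J. Kalemkerian. Modelling and parameter estimation for discretely observed fractional iterated Ornstein--Uhlenbeck processes. arXiv:2004.10369.
\bibitem{K22} J. Kalemkerian. Parameter estimation for the FOU$(p)$ process with the same lambda. arXiv:2202.00642.
\bibitem{KL} J. Kalemkerian and J. R. Le\'on. Fractional iterated Ornstein--Uhlenbeck processes. \emph{ALEA} 16 (2019), 1105--1128.
\bibitem{KV} W. Kong and G. Valiant. Spectrum estimation from samples. \emph{Ann. Statist.} 45 (2017), 2218--2247.
\bibitem{Ko} O. Kovrijkine. Some results related to the Logvinenko--Sereda theorem. \emph{Proc. Amer. Math. Soc.} 129 (2001), 3037--3047.
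\bibitem{LC} L. Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1 (1973), 38--53.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113 (1999), 221--253.
\bibitem{MS} H. N. Mhaskar and E. B. Saff. Where does the sup norm of a weighted polynomial live? \emph{Constr. Approx.} 1 (1985), 71--91.
\bibitem{TYZ} T. Takabatake, J. Yu and C. Zhang. Optimal estimation for general Gaussian processes. arXiv:2509.04987.
\end{thebibliography}

\end{document}
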